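# Stochastic Minimum Spanning Trees in Graphs and in Three Dimensions: A Short Hardness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamousi and Suri proved that the expected length of the minimum spanning tree is #P-hard to compute when each node is present independently with a given rational probability. Their result holds for weighted complete graphs and for points in $\mathbb R^d$, $d\ge 3$. We give a simpler proof of both statements, which uses neither network reliability nor a drawing of a network. Our instances consist of two clusters, so only the single tree edge between them matters. The geometric instance has one point for each node and each edge of a bipartite graph, plus two more, and its analysis rests on two distance formulas. Both hardness results hold with probabilities in $\{\frac12,1\}$. For arbitrary rational probabilities, the reduction also excludes time $2^{o(N)}$ for $N$ points in $\mathbb R^3$, assuming the counting exponential time hypothesis. The argument does not cover the plane.

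## 1 Introduction

The sites that a network must connect are often not known in advance, and one would then like to know the average cost of connecting them. A basic model for this question starts from a complete weighted *master graph* on a node set $S$. Each node is *active* independently with a given rational probability. We write $S^*$ for the random set of active nodes and
$$\mu(S)=\mathbb E[MST(S^*)]$$
for the expected cost of its minimum spanning tree. In the Euclidean version, the nodes are points with rational coordinates and the costs are distances.

The main result of Kamousi and Suri [9, Theorems 2.1 and 3.1] is that computing $\mu(S)$ is #P-hard, even for points in $\mathbb R^3$. They derive this from the hardness of finding the probability that a random network connects two terminals. We show that the difficulty is already present in a simpler quantity, the expected distance between two random clusters.

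### 1.1 Our Results

We prove that computing $\mu(S)$ is #P-hard in complete graphs (Theorem 2.1) and in $\mathbb R^d$ for every $d\ge3$ (Theorem 3.1). In both settings the probabilities can be restricted to $\{\frac12,1\}$; for points this is Corollary 3.3. The only hardness result needed for these statements is the following classical one, which involves neither geometry nor connectivity.

**Fact 1.1** (Provan and Ball [10]). *Computing the number $I(G)$ of independent sets of a bipartite graph $G$ is #P-hard.*

By complementation, $I(G)$ is also the number of vertex covers of $G$.

The geometric proof in [9] starts from two-terminal reliability in a network with $n$ nodes and $m$ edges. It draws the nodes as rows of points and the edges as chains routed through the third dimension, using $O(nm)$ points. It then shows that the drawing reproduces the connectivity of the network under every failure pattern, and that displacing two special points preserves the edges of the tree.

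Our proof replaces these steps with two distance formulas and a congruence. It evaluates $\mu$ four times, where [9] does so twice, but on sets of at most $n+m+2$ points. This linear size gives a conditional exponential lower bound for arbitrary rational probabilities (Corollary 3.4).

### 1.2 Related Work

Kamousi, Chan and Suri [7] extended the hardness result to the plane, again by drawing an instance of network reliability. We do not reprove that extension. Reliability is also the starting point of a recent proof by Diwan, Hellerstein, Khanna and Song [5, Lemma C.2] for a related quantity, the number of components summed over all edge subsets of a graph.

Several ingredients of our proof come from earlier work. Isolating a probability by changing one length and subtracting expectations is the idea of [9]. The connection between stochastic closest pairs and counting vertex covers or independent sets appears in Kamousi, Chan and Suri [8] and, for expected distances in general metrics, in Huang and Li [6]. Reading a count from the digits of a large integer is a standard device; see Valiant [11].

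Our arrangement of points on a short vertical segment and on a circle around its axis is that of Brönnimann and Devillers [3]. They used it to show that unit balls with a common point can have a union of quadratic complexity. Tightly clustered balls in $\mathbb R^3$ have also been used to prove hardness of covering, by Chan and Grant [4], and of domination, by de Berg and Kisfaludi-Bak [1]. Our contribution is to apply this kind of configuration to the expected MST, where it makes the simulation of a network unnecessary.

## 2 Hardness of the Stochastic MST in General Graphs

Throughout the paper, $G=(A\cup B,E)$ is a bipartite graph with $m$ edges, whose nodes are numbered $1,\dots,n$. An edge is written $ij$, with $i\in A$ and $j\in B$.

**Theorem 2.1.** *Computing the expected MST cost of a complete graph with independently active nodes is #P-hard, even if all probabilities lie in $\{\frac12,1\}$ and all costs lie in $\{0,1\}$.*

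Both of our reductions use the next lemma, in which $d(P,Q)$ is the least cost of an edge between $P$ and $Q$. The lemmas and corollaries are proved in the appendix.

**Lemma 2.2.** *Let $P$ and $Q$ be disjoint nonempty node sets. If no edge within $P$ or within $Q$ costs more than $d(P,Q)$, then*
$$MST(P\cup Q)=MST(P)+MST(Q)+d(P,Q).$$

*Proof of Theorem 2.1.* Let $P=A\cup\{s\}$ and $Q=B\cup\{t\}$. The new nodes $s,t$ are always active, and every other node is active with probability $\frac12$. Give cost $0$ to the pairs within $P$, the pairs within $Q$, and the edges of $E$. Give cost $1$ to all other pairs.

By Lemma 2.2, the MST costs $d(P^*,Q^*)$. This is $1$ if the active nodes of $G$ form an independent set, and $0$ otherwise. Hence $\mu(P\cup Q)=I(G)/2^n$, and Fact 1.1 applies. □

## 3 Hardness of the Stochastic MST in $\mathbb R^3$

Euclidean lengths can be irrational, so by *computing* $\mu(S)$ we mean finding it to within $2^{-k}$, where $k$ is given in unary. An exact answer, written as a rational combination of square roots of rationals, can be evaluated to this accuracy in polynomial time. The theorem therefore covers exact computation too.

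**Theorem 3.1.** *For every $d\ge3$, computing $\mu(S)$ is #P-hard for sets $S$ of rational points in $\mathbb R^d$ that are active independently with given rational probabilities.*

It suffices to treat $d=3$, since further coordinates can be set to zero. We place the edge $ij$ on a cylinder, at a height that records $i$ and an angle that records $j$. Points on the axis detect the height, and points on a circle around the axis detect the angle.

### 3.1 The Construction

We first choose the angles. For rational $\tau$, the vector $w(\tau)=(1-\tau^2,\,2\tau)/(1+\tau^2)$ is a rational unit vector in the plane, and
$$|w(\tau)-w(\sigma)|=\frac{2|\tau-\sigma|}{\sqrt{(1+\tau^2)(1+\sigma^2)}}.$$
The vectors $w_j=w\big(\frac{j}{4n}\big)$, $0\le j\le n$, therefore satisfy
$$\frac1{4n}\le |w_j-w_l|\le\frac12\qquad(j\ne l).\tag{1}$$

Let $\varepsilon=1/(100n^3)$ and $K=2^{n+1}$. In $\mathbb R^3=\mathbb R^2\times\mathbb R$, define
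$$a_i=(\mathbf 0,\ i\varepsilon),\qquad b_j=(w_j,\ 3),\qquad c_{ij}=(5w_j,\ i\varepsilon).$$
We use the following points.

- The *node points* are $a_i$ for $i\in A$ and $b_j$ for $j\in B$. Each is active with probability $\frac12$.
- The *edge points* are $c_{ij}$ for $ij\in E$. Each is active with probability $1-1/K$.
- The points $a_0$, $a_{-1}$ and $c_{00}$ are always active.

Let $P_0$ consist of the node points and $a_0$, and let $P_1$ consist of the node points and $a_{-1}$. Let $Q$ consist of the edge points and $c_{00}$. An edge point $c_{ij}$ is *incident* to $a_i$ and $b_j$. The point $c_{00}$ is incident to no node point.

### 3.2 The Analysis

Unit vectors $w,w'$ satisfy $|5w-w'|^2=16+5|w-w'|^2$. Pythagoras' theorem thus gives
$$|a_h-c_{ij}|^2=25+(i-h)^2\varepsilon^2,\tag{2}$$
$$|b_l-c_{ij}|^2=16+5|w_j-w_l|^2+(3-i\varepsilon)^2.\tag{3}$$
Put $R=\sqrt{25+\varepsilon^2}$. The next lemma says that the points form two clusters, and that the distances between the clusters reveal incidence.

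**Lemma 3.2.** *(i) Each of $P_0,P_1,Q$ has diameter less than $4$, and $d(P_0\cup P_1,Q)\ge4$.*

*(ii) The distance between a node point and a point of $Q$ is at most $5$ if they are incident, and at least $R$ otherwise.*

*Proof of Theorem 3.1.* Call an incident pair of active points a *conflict*, and let $q$ be the probability that there is no conflict. We obtain $q$ from $\mu$, and then $I(G)$ from $q$.

Let $D$ be the least distance from an active node point to $Q^*$, with $D=\infty$ if no node point is active. By (2), the point of $Q^*$ nearest to both $a_0$ and $a_{-1}$ is $c_{00}$, at distances $5$ and $R$ respectively. Hence
$$d(P_0^*,Q^*)=\min(5,D),\qquad d(P_1^*,Q^*)=\min(R,D).$$
If there is a conflict, then $D\le5$ by Lemma 3.2(ii), and these two distances are equal. Otherwise $D\ge R$, and they differ by $R-5$.

By Lemma 3.2(i), Lemma 2.2 applies to both $(P_0^*,Q^*)$ and $(P_1^*,Q^*)$. Subtracting the two identities and taking expectations gives
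$$(R-5)\,q=\mu(P_1\cup Q)-\mu(P_1)-\mu(P_0\cup Q)+\mu(P_0).\tag{4}$$

For $X\subseteq A\cup B$, let $u(X)$ be the number of edges of $G$ with no endpoint in $X$. Suppose $X$ is the set of active nodes. There is no conflict exactly when the points of the other $m-u(X)$ edges are all inactive, which has probability $K^{u(X)-m}$. Therefore
$$2^nK^m q=\sum_{X\subseteq A\cup B}K^{u(X)}\equiv I(G)\pmod K,\tag{5}$$
because $u(X)=0$ precisely when $X$ is a vertex cover. Since $I(G)\le 2^n<K$, the residue is $I(G)$ itself.

All coordinates and probabilities have polynomially many bits, and $R-5=\varepsilon^2/(R+5)\ge\varepsilon^2/11$. Computing $R$ and the four expectations in (4) to $O(n(m+1))$ bits therefore determines the integer $2^nK^mq$ by rounding. So $I(G)$ can be found in polynomial time from four evaluations of $\mu$, and Fact 1.1 completes the proof. □

### 3.3 Two Consequences

An edge point can be replaced by $n+1$ nearby points, each active with probability $\frac12$. This gives the following.

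**Corollary 3.3.** *Theorem 3.1 holds even if the points are distinct and all probabilities lie in $\{\frac12,1\}$.*

Without this replacement, the number of points is linear in the size of $G$. The counting exponential time hypothesis (#ETH) states that, for some $c>0$, no deterministic algorithm counts the satisfying assignments of $n$-variable 3-CNF formulas in time $O(2^{cn})$.

**Corollary 3.4.** *Assume #ETH. No deterministic algorithm computes $\mu(S)$ to within $2^{-k}$, for $N$ rational points in $\mathbb R^3$ with arbitrary rational probabilities, in time $2^{o(N)}$ times a polynomial in $k$ and the input length.*

Enumerating the active sets takes time $2^N$ times such a polynomial, so this bound is tight up to the constant in the exponent.

## 4 Closing Remarks

In complete graphs and in dimensions three and higher, the hardness of the expected MST can be traced to one edge joining two clusters. The trees inside the clusters cancel in (4) and never have to be examined.

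The construction needs the third dimension because it stores the two endpoints of an edge in the two coordinates of a cylinder. For points in the plane, we know of no substitute for the reliability reduction of [7].

## A Proofs

**Proof of Lemma 2.2.** Run Kruskal's algorithm, breaking ties in favor of edges within $P$ or $Q$. It first builds minimum spanning trees of $P$ and of $Q$, and then adds one cheapest edge between them. □

**Proof of Lemma 3.2.** (i) By (1), two points of $P_0\cup P_1$ differ by at most $1$ horizontally and $3+\varepsilon$ vertically. Two points of $Q$ differ by at most $5/2$ horizontally and $n\varepsilon\le1/100$ vertically. In both cases the distance is less than $4$. The points of $P_0\cup P_1$ lie within distance $1$ of the vertical axis, and those of $Q$ lie at distance $5$ from it. Hence $d(P_0\cup P_1,Q)\ge 4$.

(ii) For a node point $a_h$, the claim is immediate from (2). For a node point $b_l$ with $l=j$, formula (3) gives $|b_l-c_{ij}|^2=16+(3-i\varepsilon)^2\le25$. If $l\neq j$, then (1) and (3) give
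$$|b_l-c_{ij}|^2\ \ge\ 25+\frac5{16n^2}-6n\varepsilon\ \ge\ 25+\frac1{4n^2}\ \ge\ R^2.\tag{6}$$
These cases include $c_{00}$, since no node is numbered $0$. □

**Proof of Corollary 3.3.** Replace each edge point $c_{ij}$ by the copies
$$\Big(5\,w\big(\tfrac{j}{4n}+\tfrac{r\varepsilon}{20n}\big),\ i\varepsilon\Big),\qquad r=0,\dots,n.$$
Each copy is active with probability $\frac12$ and is declared incident to $a_i$ and $b_j$. All these points are distinct. The copies of $c_{ij}$ lie on the same horizontal circle of the cylinder as $c_{ij}$, within distance $\varepsilon/2$ of it. Thus (2) and Lemma 3.2(i) remain true, and each distance to a point $b_l$ changes by at most $\varepsilon/2$.

The original distances leave room for this change. Since $i\ge1$, formula (3) gives $|b_j-c_{ij}|^2\le25-5\varepsilon$, so $|b_j-c_{ij}|\le5-\varepsilon/2$. For $l\ne j$, inequality (6) gives $|b_l-c_{ij}|^2\ge25+25\varepsilon$, so $|b_l-c_{ij}|\ge5+2\varepsilon\ge R+\varepsilon$. Hence Lemma 3.2(ii) remains true as well.

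The copies of an edge point are all inactive with probability $2^{-(n+1)}=1/K$. Equations (4) and (5) now follow as before. □

**Proof of Corollary 3.4.** Brand, Dell and Roth [2, Theorem 3] prove that, under #ETH, there are constants $\gamma>0$ and $\Delta$ such that no $O(e^{\gamma n})$-time algorithm computes $I(G)$ for $n$-node bipartite graphs of maximum degree at most $\Delta$. For such a graph, each of the four sets in (4) has at most $n+\Delta n/2+2$ points. The input length and the required number of bits are polynomial in $n$. An algorithm as in the corollary would therefore compute $I(G)$ in time $2^{o(n)}$, a contradiction. □
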